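# Exploration Bonus for Undiscounted Deterministic Systems with Smooth Values and Arbitrary Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regret minimization in undiscounted Markov Decision Processes (MDPs) whose optimal action-value function is regular and whose transition map is deterministic but otherwise arbitrary. We introduce PathSCAL, a polynomial-time algorithm whose exploration bonus depends on short paths in the graph of observed transitions. Suppose there are $A$ actions, the optimal bias has span at most $c$, and the optimal action values vary by at most $\zeta$ on each of $S$ given cells. Then the regret is $\widetilde O(\sqrt{SAT}+\zeta T+cSA)$, and each term is necessary. For $\alpha$-Hölder action values on $[0,1]^d$, this gives the minimax regret $\widetilde\Theta(T^{(d+\alpha)/(d+2\alpha)})$. Neither the rewards nor the dynamics need to be continuous. A variant replaces $d$ by the unknown dimension of the trajectory, and another allows additive noise when post-decision states are observed.

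## 1. Introduction

An agent that controls an unknown system without resets must collect information and reward along a single trajectory. Its performance is measured by the regret against the best long-run average reward. A simple way to keep the regret small is to plan with rewards increased by an *exploration bonus*.

Qian, Fruit, Pirotta and Lazaric (2018) developed this approach for undiscounted problems. Their algorithm SCAL⁺ has regret $\widetilde O(c\sqrt{\Gamma SAT})$, where $\Gamma$ bounds the number of successors of a state-action pair. Their continuous version, C-SCAL⁺, aggregates states and has regret $\widetilde O(T^{(2d+\alpha)/(2d+2\alpha)})$. Like Ortner and Ryabko (2012), they assume that the transition law is Hölder in total variation. A deterministic system satisfies this only if the next state does not depend on the current one.

Their analysis uses smoothness in two ways. Optimism needs the aggregated model to be accurate for a single function, the optimal bias. The regret bound needs it to be accurate for whichever function the planner returns. The first property follows from smoothness of the optimal action values, but the second does not. This suggests a question: *if only the optimal values are smooth, and the system may move between cells in an arbitrary way, can an exploration bonus still achieve the optimal regret?*

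In episodic problems, regularity of the optimal values is known to suffice (Song and Sun, 2019; Sinclair et al., 2019; Dong et al., 2019). Wen and Van Roy (2013) and Ni et al. (2019) treat deterministic episodic systems. These bounds grow with the episode length. In undiscounted problems, the optimal tabular bounds (Zhang and Ji, 2019; Boone and Zhang, 2024; Zamir et al., 2026) and the results for finite deterministic MDPs (Ortner, 2010) require the cells to form an MDP. Kar and Singh (2024) assume a smooth transition law.

The closest result is due to Dong et al. (2022), who allow an arbitrary environment and an aggregation that approximately preserves discounted optimal values. Their regret is of order $T^{4/5}$, or $T^{2/3}$ for a known horizon, plus a linear term for the aggregation error. Even with the tabular dependence $(SA)^{1/3}T^{2/3}$ of Wei et al. (2020), such a bound gives only $T^{(d+2\alpha)/(d+3\alpha)}$ for Hölder values. He et al. (2024) obtain $\sqrt T$ regret, polynomial in a dimension parameter, under exact realizability. Generic linear methods lose polynomial factors in the dimension, both from misspecification (Lattimore et al., 2020) and from adaptively chosen data (Jin, 2026).

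In this paper we answer the question positively for deterministic dynamics with random rewards. Our algorithm, PathSCAL, estimates no transition probabilities. It predicts the reward of a move between two cells, possibly never observed, from paths of other moves. It then plans optimistically in these rewards and pessimistically in the next cell. The following theorem summarizes the results.

**Theorem 1.** *Consider deterministic MDPs with random rewards in $[0,1]$ and optimal bias span at most $c$. If the optimal action values vary by at most $\zeta$ on each of $S$ known cells, then with high probability PathSCAL has regret*
$$\widetilde O\big(\sqrt{SAT}+\zeta T+cSA\big).$$
*If the optimal action values are $(L,\alpha)$-Hölder on $[0,1]^d$, then for large $T$ the minimax regret is*
$$\widetilde\Theta\Big(L^{\frac d{d+2\alpha}}A^{\frac\alpha{d+2\alpha}}T^{\frac{d+\alpha}{d+2\alpha}}\Big).$$

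The second rate is that of a contextual bandit, so arbitrary deterministic dynamics cost only logarithmic factors. For Lipschitz values on $[0,1]$ it is $T^{2/3}$, whereas the approach based on Q-learning gives $T^{3/4}$. The first bound does not involve $\Gamma$, and the span appears only in a term logarithmic in $T$. We do not settle the case of general stochastic transitions. The kinds of noise we can handle are described in Sec. 3.4 and Sec. 4.3.

## 2. Preliminaries

### 2.1 Markov Decision Processes

Let $\mathcal S$ be a measurable state space and $\mathcal A$ a set of $A\ge2$ actions. Playing $a$ in $s$ leads to the state $F(s,a)$ and yields an independently drawn reward in $[0,1]$ with mean $r(s,a)$. We assume that the optimality equation
$$g^*+h^*(s)=\max_a q^*(s,a),\qquad q^*(s,a):=r(s,a)+h^*(F(s,a))\tag{1}$$
has a solution with $\sup h^*-\inf h^*\le c$, where $c\ge1$. Then $g^*\in[0,1]$ is the optimal gain. We normalize so that $0\le h^*\le c$.

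Let $I:\mathcal S\to[S]$ assign a cell to each state.

**Assumption 2.** If $I(s)=I(s')$, then $|q^*(s,a)-q^*(s',a)|\le\zeta$ for all $a$.

This does not restrict $F$. Indeed, take any $F$ and any function $q$ that oscillates by at most $1/2$. The reward $r(s,a)=\frac12+q(s,a)-\max_bq(F(s,a),b)$ then gives $q^*=q$ up to a constant.

By (1), $h^*$ also varies by at most $\zeta$ on each cell. Fix a state $s_x$ in each cell $x$, and let $\theta(x):=h^*(s_x)$ and $\theta(x,a):=q^*(s_x,a)$. Then
$$g^*+\theta(x)=\max_a\theta(x,a).\tag{2}$$

We view a triple $e=(x,a,y)$ as an undirected *edge* between the vertices $(x,a)$ and $y$ of a bipartite graph with $n:=S(A+1)$ vertices. Write $\nabla\theta(e):=\theta(x,a)-\theta(y)$. By (1) and Asm. 2,
$$|r(s,a)-\nabla\theta(e)|\le2\zeta\qquad\text{for } e=\big(I(s),a,I(F(s,a))\big).\tag{3}$$

### 2.2 Planning under span constraint

Let $\widehat L:\mathbb R^S\to\mathbb R^S$ be a monotone operator and $T$ the horizon. The procedure Plan tries $g=1,\,1-\frac1T,\,1-\frac2T,\dots$ in turn. Each trial starts from $v\equiv c$. While some $x$ satisfies $\widehat Lv(x)-g<v(x)-\frac1T$, it sets $v(x)\leftarrow\widehat Lv(x)-g$. The trial fails as soon as a coordinate becomes negative. Plan returns the vector of the first trial that ends without failing.

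This is a truncated value iteration in the manner of ScOpt (Fruit et al., 2018) and of algorithms for energy games (Brim et al., 2011).

**Proposition 3.** *Suppose that $\widehat Lu\ge u+\gamma$ for some $u\in[0,c]^S$ and $\gamma\le1$. Then Plan returns $v\in[0,c]^S$ with $\widehat Lv\ge v+\gamma-2/T$. Each trial makes at most $S(cT+1)$ updates.*

*Proof.* Every update lowers a coordinate by more than $1/T$, which gives the last claim. In a trial with $g\le\gamma$, the inequality $v\ge u$ is preserved, because $\widehat Lv(x)-g\ge\widehat Lu(x)-g\ge u(x)$. Such a trial cannot fail. Hence the successful trial has $g\ge\gamma-1/T$, and it ends with $\widehat Lv\ge v+g-1/T$. ∎

### 2.3 Learning Problem

The learner knows $I$, $\mathcal A$, $c$ and $T$. It does not know $F$, $r$ or $\zeta$. Its regret is $\Delta(T):=Tg^*-\sum_{t=1}^Tr_t$. For a confidence level $\delta\in(0,1)$ we write
$$x_t:=I(s_t),\qquad e_t:=(x_t,a_t,x_{t+1}),\qquad \ell:=2\lceil\log_2n\rceil,\qquad\iota:=\ln(3T/\delta).$$

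## 3. PathSCAL: exploration bonus from short paths

We first describe the algorithm (Sec. 3.1) and bound the size of the graphs it maintains (Sec. 3.2). We then prove optimism (Sec. 3.3) and state the regret guarantees (Sec. 3.4).

### 3.1 The algorithm

Let $f_1,\dots,f_p$ be a path from the vertex $(x,a)$ to the vertex $y$. Since the graph is bipartite,
$$\nabla\theta(x,a,y)=\nabla\theta(f_1)-\nabla\theta(f_2)+\dots+\nabla\theta(f_p).\tag{4}$$
By (3), the alternating sum of rewards along any path of observed edges therefore estimates $\nabla\theta(x,a,y)$. The path need not be a trajectory of the system. It must be short, because each edge adds a bias of up to $2\zeta$. It must also be chosen independently of the noise in its rewards.

We say that a graph *spans* an edge if it contains a path of at most $\ell$ edges between the two endpoints. At each level $i=0,1,\dots$, PathSCAL keeps the following graphs, all initially empty:

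- a *ledger* $H_i$, whose edges carry numerical labels;
- $2^i$ *stores*, whose edges carry *sealed* rewards, that is, rewards recorded but not yet used in any computation.

The level $i(e)$ of an edge is the smallest $i$ such that $H_i$ does not span $e$. If $i(e)\ge1$, let $\widehat r(e)$ be the alternating sum of the labels on a shortest path joining its endpoints in $H_{i(e)-1}$. The bonus and the optimistic reward are
$$b(e):=\sqrt{\frac{\ell^3\iota}{2^{i(e)}}},\qquad U(e):=\begin{cases}\widehat r(e)+b(e)&\text{if } i(e)\ge1,\\ c+1&\text{if } i(e)=0.\end{cases}\tag{5}$$
Planning uses the monotone operator
$$\widehat Lv(x):=\max_a\min_{y\in[S]}\big\{U(x,a,y)+v(y)\big\}.\tag{6}$$

> **Figure 1: PathSCAL.**
>
> **For** episodes $k=1,2,\dots$, until time $T$:
>
> 1. Compute $U$ from the ledgers, and let $v_k$ be the output of Plan for (6).
> 2. Play an action $a_t$ attaining the maximum in $\widehat Lv_k(x_t)$. Observe $e_t$ and seal $r_t$. Let $i=i(e_t)$.
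> 3. **If** some store of level $i$ does not span $e_t$, add $e_t$ with its sealed reward to one such store. Increment $t$ and return to step 2.
> 4. **Otherwise**, take from each store of level $i$ a shortest path joining the endpoints of $e_t$. Remove these paths and open their rewards. Add $e_t$ to $H_i$, labelled with the average of the $2^i$ alternating sums. Increment $t$ and end the episode.
>
> Ties are broken by a fixed rule that ignores sealed rewards.

We call step 4 an *opening*. The ledgers change only at openings, so $U$ is constant within an episode. Since $U\ge-\ell^2$, Plan needs $O(\ell^2T)$ trials. The running time is thus polynomial in $S$, $A$, $c$ and $T$.

**Remark.** Each ledger is a greedy spanner (Althöfer et al., 1993), and the stores of a level resemble a bundle of spanners (Koutis, 2014). Separating samples by level to obtain independence goes back to Auer (2002). Bias differences were estimated from trajectories of tabular MDPs by Zhang and Ji (2019), and organized in a graph by Zhang and Xie (2023).

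### 3.2 Size of the graphs

We recall a classical bound. Two parallel edges count as a cycle.

**Lemma 4.** *A multigraph with $n'\le n$ non-isolated vertices and no cycle of length at most $\ell$ has at most $2n'$ edges.*

*Proof.* Suppose it has more. Repeatedly deleting vertices of degree at most two then leaves a nonempty graph of minimum degree at least three. From any of its vertices there are at least $3\cdot2^{\ell/2-1}>n$ non-backtracking walks of length $\ell/2$. Two of them end at the same vertex, so their union contains a cycle of length at most $\ell$. ∎

Let $T_i$ be the number of steps at which $i(e_t)=i$. Here and below, $i(e_t)$, $b(e_t)$ and $U(e_t)$ are evaluated in step 2.

**Lemma 5.** *Each level has at most $2n$ openings, and $T_i\le4n\ell2^i$. There are at most $1+2n\log_2(2T)$ episodes, and*
$$\sum_{t:\,i(e_t)\ge1}b(e_t)\le9\ell^2\sqrt{nT\iota}.$$

*Proof.* An edge is added only to a graph that does not span it, and removing edges creates no cycle. By Lem. 4, every ledger and every store has at most $2n$ edges. Each opening adds a permanent edge to a ledger, so each level has at most $2n$ openings. An opening at level $i$ requires $2^i\le T$, which bounds the number of episodes.

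Each step at level $i$ is an opening or an insertion into a store. At most $2n2^i$ inserted edges remain at the end, and at most $2n\ell2^i$ have been removed. Hence $T_i\le2n(1+2^i+\ell2^i)\le4n\ell2^i$.

Finally, let $\tau:=T/(4n\ell)$. Since $\sum_iT_i=T$,
$$\sum_iT_i2^{-i/2}\le4n\ell\sum_{i:\,2^i\le\tau}2^{i/2}+\frac T{\sqrt\tau}\le9\sqrt{n\ell T}.$$
Multiplying by $\sqrt{\ell^3\iota}$ gives the result. ∎

Lem. 5 holds for every sequence of edges. This is why the dynamics can be arbitrary.

### 3.3 Optimistic Exploration Bonus

**Lemma 6.** *With probability at least $1-2\delta/3$, in every episode and for every edge $e$ with $i(e)\ge1$,*
$$|\widehat r(e)-\nabla\theta(e)|\le b(e)+2\ell^2\zeta.$$

*Proof.* Consider an opening at time $t$ and level $i$. Condition on the trajectory so far and on the rewards opened earlier. This determines the $2^i$ paths. Their rewards, at most $\ell2^i$ in number, are conditionally independent and have their original laws (Lem. 15 in App. C).

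By (3) and (4), the conditional mean of the new label is within $2\ell\zeta$ of $\nabla\theta(e_t)$. Each reward enters the label with coefficient $\pm2^{-i}$. By Hoeffding's inequality, with probability at least $1-2e^{-\iota}$ the error of the label is at most
$$\sqrt{\ell\iota/2^{i+1}}+2\ell\zeta.$$
A union bound over $t\le T$ covers all labels. The estimate $\widehat r(e)$ is a signed sum of at most $\ell$ labels of level $i(e)-1$, so the claim follows from (4) and the triangle inequality. ∎

The last step uses no independence. This matters because old labels influence later actions, and hence the shape of the ledger.

**Lemma 7.** *On the event of Lem. 6, every episode satisfies*
$$\widehat Lv_k\ge v_k+g^*-2\ell^2\zeta-2/T.$$

*Proof.* We have $U(e)\ge\nabla\theta(e)-2\ell^2\zeta$ for all $e$. At positive levels this is Lem. 6, and at level zero it follows from $\nabla\theta(e)\le c+1$. Let $u(x):=\theta(x)\in[0,c]$. Then for every $y$,
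$$U(x,a,y)+u(y)\ge\theta(x,a)-2\ell^2\zeta.$$
The right side does not depend on $y$, so it survives the minimum in (6). By (2), $\widehat Lu\ge u+g^*-2\ell^2\zeta$, and Prop. 3 applies. ∎

### 3.4 Regret Analysis of PathSCAL

**Theorem 8.** *Under Asm. 2, with probability at least $1-\delta$,*
$$\Delta(T)\le19\ell^2\sqrt{nT\iota}+5\ell^2\zeta T+10\,cn(\ell+\log_2T).$$

**Proof sketch.** The minimum in (6) makes the inequality of Lem. 7 valid for the successor that actually occurs. The regret is then bounded by the bonuses, the aggregation error and a cost of $c$ per episode. Lem. 5 controls the first and last of these. The full proof is in App. A.1.

The three terms of Thm. 8 cannot be improved beyond logarithmic factors. The constructions are standard and are given in App. B.

**Proposition 9.** *The worst-case expected regret of any algorithm under Asm. 2 is at least:*

1. *$\sqrt{SAT}/32$, if $T\ge SA$;*
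2. *$\min\{\zeta,1/4\}\,T/4$;*
3. *$\Omega(\min\{T,cSA\})$, if $S\ge64$ and $4\log_2S\le c\le S/2$.*

**Remarks.** One could combine (6) with a bonus of order $1/\sqrt{N(x,a,y)}$, where $N$ counts the observations of each edge. These bonuses can sum to $\sqrt{\Gamma SAT}$, and $\Gamma$ can equal $S$, which would give the exponent of C-SCAL⁺. The paths are what removes $\Gamma$.

The proof uses determinism only through (3) and Lem. 15. Suppose the next state is random and conditionally independent of the reward, and that $h^*$ varies by at most $\zeta$ on the support of each transition law. Then (3) holds for the observed edge with $3\zeta$ in place of $2\zeta$. Thm. 8 follows with $3\zeta/2$ in place of $\zeta$.

## 4. C-PathSCAL: PathSCAL for continuous state space

Let $\mathcal S=[0,1]^d$, $L\ge1$ and $\alpha\in(0,1]$. In this section, hidden constants may depend on $d$ and $\alpha$.

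**Assumption 10.** For all $s,s'$ and $a$, $\;|q^*(s,a)-q^*(s',a)|\le L\|s-s'\|_\infty^\alpha$.

### 4.1 The algorithm

By (1), $h^*$ satisfies the same Hölder bound, so we may take $c=L$. C-PathSCAL runs PathSCAL on the grid of $S=m^d$ cubes, where
$$m:=\big\lceil(L^2T/A)^{1/(d+2\alpha)}\big\rceil.$$
Asm. 2 then holds with $\zeta=Lm^{-\alpha}$.

A deterministic system often stays near a set of smaller dimension. To exploit this, a *multiscale* variant gives each level its own grid. Let $J:=\lceil\log_2T\rceil$. For $i\le J$, let $I_i$ be the coarsest dyadic grid whose side $\lambda_i$ satisfies $L\lambda_i^\alpha\le2^{-i/2}$. The planner works on $I_J$, which determines $n$ and $\ell$. The graphs of level $i$ store and test the images of edges in $I_i$. The bonus in (5) is replaced by $5\ell^2\sqrt{\iota/2^{i(e)}}$.

### 4.2 Regret Analysis of C-PathSCAL

**Theorem 11.** *There is $T_0=T_0(L,A,d,\alpha)$ such that the following holds for $T\ge T_0$. Under Asm. 10, with probability at least $1-\delta$, C-PathSCAL satisfies*
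$$\Delta(T)=\widetilde O\Big(L^{\frac d{d+2\alpha}}A^{\frac\alpha{d+2\alpha}}T^{\frac{d+\alpha}{d+2\alpha}}\Big).$$
*Every algorithm has expected regret at least of this order, without the logarithmic factors, on some deterministic MDP satisfying Asm. 10.*

*Proof.* With our choice of $m$, both $\sqrt{SAT}$ and $\zeta T$ have the stated order. Moreover, $cSA\le\sqrt{SAT}$ for large $T$, since $S=o(T)$. The upper bound follows from Thm. 8, and taking $\delta=1/T$ gives it in expectation. The lower bound is proved in App. B. ∎

**Theorem 12.** *Let $N_i$ be the number of cells of $I_i$ visited by $s_1,\dots,s_{T+1}$. Under Asm. 10, with probability at least $1-\delta$, the multiscale variant satisfies*
$$\Delta(T)=\widetilde O\Big(L\min_{j\le J}\big\{AN_j2^{j/2}+T2^{-j/2}\big\}\Big).$$

In particular, suppose that $N_j=O(\lambda_j^{-d'})$. For fixed $L$ and $A$, the regret is then $\widetilde O(T^{(d'+\alpha)/(d'+2\alpha)})$, although the algorithm does not know $d'$. The proof is in App. A.2.

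### 4.3 Noise after an observed post-decision state

Let $\mathcal S$ now be the $d$-dimensional torus. The learner observes $z_t=F(s_t,a_t)$, and the next state is $s_{t+1}=z_t+\xi_t$. The $\xi_t$ are i.i.d. with an arbitrary unknown law, and each is independent of the past and of $r_t$. In (1), $h^*(F(s,a))$ becomes $\mathbb E\,h^*(F(s,a)+\xi)$. The map $F$ is still arbitrary.

**Theorem 13.** *In this model, under Asm. 10 and for fixed $L$ and $A$, a variant of C-PathSCAL has regret $\widetilde O(T^{(d+\alpha)/(d+2\alpha)})$ with probability at least $1-2\delta$. The exponent is optimal.*

**Proof sketch.** Edges now end at the cell of $z_t$, so (3) still holds. The planner averages over the empirical law of the noise. This law is shared by all cells, and estimating it costs only $\widetilde O(c\sqrt{ST})$. The details are in App. A.3.

## 5. Conclusion

For deterministic undiscounted systems with random rewards, smoothness of the optimal action values suffices for the minimax regret, up to logarithmic factors. The optimality equation makes every mean reward close to a difference of two unknown potentials. A nearly linear number of such differences determines all those that the trajectory needs, and the errors grow only by polylogarithmic factors.

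Two questions remain open. The first is whether the exponent of Thm. 11 holds for arbitrary stochastic transitions. There, a mean reward involves an average of the bias over unobserved successors, and (3) fails for the observed edge. The second concerns rewards without noise. Our lower bound for Hölder values relies on random rewards, and we have not determined the minimax rate without them.

---

**Structure of the appendix.** App. A completes the upper bounds and App. B proves the lower bounds. App. C justifies the independence of sealed rewards.

## Appendix A. Regret proofs

### A.1 Regret of PathSCAL (proof of Thm. 8)

Work on the event of Lem. 6, and let $t$ belong to episode $k$. By the choice of $a_t$,
$$U(e_t)+v_k(x_{t+1})\ge\widehat Lv_k(x_t).$$
Combining this with Lem. 7 gives
$$g^*-r(s_t,a_t)\le U(e_t)-r(s_t,a_t)+v_k(x_{t+1})-v_k(x_t)+2\ell^2\zeta+2/T.\tag{7}$$

If $i(e_t)\ge1$, Lem. 6 and (3) give
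$$U(e_t)-r(s_t,a_t)\le2b(e_t)+(2\ell^2+2)\zeta.$$
If $i(e_t)=0$, this difference is at most $c+1$, and by Lem. 5 there are at most $4n\ell$ such steps. The differences of $v_k$ sum to at most $c$ in each episode. Summing (7) and using Lem. 5,
$$\sum_t\big(g^*-r(s_t,a_t)\big)\le18\ell^2\sqrt{nT\iota}+(4\ell^2+2)\zeta T+4n\ell(c+1)+c\big(1+2n\log_2(2T)\big)+2.$$

By the Azuma–Hoeffding inequality, $\sum_t(r(s_t,a_t)-r_t)\le\sqrt{T\iota/2}$ with probability at least $1-\delta/3$. The theorem follows, since $c\ge1$, $n\ge3$ and $\ell\ge4$. ∎

### A.2 The multiscale variant (proof of Thm. 12)

An opening at level $J$ would need $2^J\ge T$ earlier steps. Hence $H_J$ stays empty and $i(e)\le J$ for all $e$.

Let $\theta_i$ be the potential of Sec. 2.1 for the grid $I_i$, which satisfies Asm. 2 with $\zeta_i:=2^{-i/2}$. Consider an edge $e$ of the finest grid with $i=i(e)\ge1$, and let $e'$ be its image in $I_{i-1}$. The grids are nested, so $|\nabla\theta_J(e)-\nabla\theta_{i-1}(e')|\le2\zeta_{i-1}$. The proof of Lem. 6, applied at each level, therefore gives
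$$|\widehat r(e)-\nabla\theta_J(e)|\le\sqrt{\ell^3\iota/2^i}+(2\ell^2+2)\zeta_{i-1}\le5\ell^2\sqrt{\iota/2^i}=b(e).$$
Thus Lem. 7 and (7) hold without the term $2\ell^2\zeta$. At positive levels, $U(e_t)-r(s_t,a_t)\le2b(e_t)+2\zeta_J$.

The graphs of level $i$ have at most $n_i:=(A+1)N_i$ non-isolated vertices, and $n_i$ is nondecreasing in $i$. As in Lem. 5, $T_i\le4n_i\ell2^i$ and level $i$ has at most $2n_i$ openings. It also has at most $T2^{-i}$ openings, because each one removes at least $2^i$ stored edges.

Fix $j\le J$. Use the bounds involving $n_i$ for $i\le j$, and those involving $T$ for $i>j$. The bonuses sum to $\widetilde O(n_j2^{j/2}+T2^{-j/2})$. The episodes and the steps of level zero cost $\widetilde O(c(n_j+T2^{-j}))$. The remaining terms are $\widetilde O(\sqrt T)$, which is $\widetilde O(T2^{-j/2})$. The good event does not depend on $j$, so we may minimize over $j$. ∎

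### A.3 Additive noise (proof of Thm. 13)

Identify the cells with $\mathbb Z_m^d$, where cell $x$ is $x/m+[0,1/m)^d$. Let $w^*(z):=\mathbb E\,h^*(z+\xi)$. This function is $(L,\alpha)$-Hölder and takes values in $[0,c]$. Redefine
$$e_t:=(x_t,a_t,I(z_t)),\qquad\theta(x,a):=q^*(x/m,a),\qquad\theta(y):=w^*(y/m).$$
Then (3) holds with $\zeta=Lm^{-\alpha}$, and so does Lem. 6.

For a law $\nu$ on $\mathbb Z_m^d$, define the monotone operator
$$P_\nu v(y):=\sum_{j}\nu(j)\min_{o\in\{0,1\}^d}v(y+j+o).$$
Let $\mu$ be the law of $I(\xi)$. Let $\mu_k$ be its empirical estimate at the start of episode $k$, with $\mu_1$ arbitrary, and set $\eta_k:=\|\mu_k-\mu\|_1$. The algorithm replaces $v(y)$ by $P_{\mu_k}v(y)$ in (6). It also starts a new episode whenever $t$ is a power of two. This adds at most $\log_2T$ episodes and leaves the rest of Lem. 5 unchanged.

*Optimism.* Let $u(x):=h^*(x/m)$. If $I(\xi)=j$, every point $(y+j+o)/m$ is within $1/m$ of $y/m+\xi$. Hence $P_\mu u(y)\ge\theta(y)-\zeta$. Also, $|P_{\mu_k}v-P_\mu v|\le c\eta_k$ for all $v\in[0,c]^S$. The proof of Lem. 7 then yields
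$$\widehat Lv_k\ge v_k+g^*-(2\ell^2+1)\zeta-c\eta_k-2/T.$$

*Regret.* Since $x_{t+1}\in I(z_t)+I(\xi_t)+\{0,1\}^d$,
$$P_{\mu_k}v_k(I(z_t))\le\mathbb E\big[v_k(x_{t+1})\mid\text{history up to }z_t\big]+c\eta_k.$$
So (7) holds after adding $\zeta+2c\eta_k$ and a martingale difference of range $c$ to its right side. These differences sum to at most $c\sqrt{T\iota/2}$ with probability at least $1-\delta/3$.

The empirical law of $N$ samples has expected $\ell_1$ error at most $\sqrt{S/N}$. By McDiarmid's inequality and a union bound, with probability at least $1-\delta/3$ its error is at most $(\sqrt S+\sqrt{2\iota})/\sqrt N$ for all $N\le T$. At any time $t\ge2$, the current estimate uses at least $t/4$ samples. The terms $2c\eta_k$ therefore sum to $O(c\sqrt{(S+\iota)T})$.

Altogether,
$$\Delta(T)=\widetilde O\big(\sqrt{SAT}+c\sqrt{ST}+\zeta T+cSA\big),$$
and the choice of $m$ gives the stated rate. For the lower bound, take $\xi=0$ and use the construction of App. B, which is also Hölder on the torus. ∎

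## Appendix B. Lower bounds

We adapt the bandit arguments of Auer et al. (2002) and Rigollet and Zeevi (2010).

**Lemma 14.** *Consider $M$ states that are visited cyclically whatever the actions. Each state $x$ has a best action $a_x$, drawn uniformly and independently. Rewards are Bernoulli, with mean $1/2$ for $a_x$ and $1/2-\epsilon$ for the other actions. If $\epsilon\le1/4$ and $\lceil T/M\rceil\epsilon^2\le A/32$, every algorithm has expected regret at least $\epsilon T/4$.*

*Proof.* Fix a state $x$, visited $N\le\lceil T/M\rceil$ times, and fix the best actions of the other states. Let $N_a$ count the plays of $a$ in $x$. Write $\mathbb E_a$ for the expectation when $a_x=a$, and $\mathbb E_0$ for the expectation when all actions in $x$ have mean $1/2-\epsilon$.

Since $\mathrm{kl}(1/2-\epsilon,1/2)\le4\epsilon^2$, the chain rule and Pinsker's inequality give
$$\mathbb E_aN_a\le\mathbb E_0N_a+N\sqrt{2\epsilon^2\,\mathbb E_0N_a}.$$
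By Jensen's inequality, the average of the right side over $a$ is at most $N/A+N\sqrt{2\epsilon^2N/A}\le3N/4$. Each of the other plays costs $\epsilon$. Summing over $x$ proves the claim. ∎

In these MDPs, $g^*=1/2$, $h^*=0$ and $q^*=r$.

**Proof of Prop. 9.** For the first bound, take $M=S$, one state per cell, and $\epsilon=\frac18\sqrt{SA/T}$. For the second, take $M=T$ and $\epsilon=\min\{\zeta,1/4\}$, so that any aggregation satisfies Asm. 2.

For the third, use one cell per state. A corridor of $\lfloor c/2\rfloor$ states leads to a complete binary tree with between $S/8$ and $S/4$ leaves. Every action at a leaf returns to the start, except for one uniformly chosen pair that leads to an absorbing state. This state pays $1$ and all others pay $0$. Then $g^*=1$, and the bias is minus the distance to the absorbing state. Its span is at most $c/2+2\log_2S\le c$. With probability at least $1/2$, the learner must try $\Omega(SA)$ pairs, and each attempt takes $\Omega(c)$ steps. ∎

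**Proof of the lower bound in Thm. 11.** Divide $[0,1]^d$ into $M=m^d$ cubes, where now $m=\lceil(64L^2T/A)^{1/(d+2\alpha)}\rceil$. Order the cubes cyclically, let $F$ send each cube to the centre of the next, and start at a centre. For $s$ in cube $x$, set
$$r(s,a):=\tfrac12-L\,\mathrm{dist}_\infty(s,\partial x)^\alpha\,\mathbb 1\{a\ne a_x\}.$$

The subtracted term is $(L,\alpha)$-Hölder within each cube. For points $s,s'$ in different cubes, both subtracted terms lie in $[0,L\|s-s'\|_\infty^\alpha]$. Hence $q^*=r$ satisfies Asm. 10.

The gap at the centres is $\epsilon=L(2m)^{-\alpha}$. For large $T$ we have $\epsilon\le1/4$ and $M\le T$, so
$$\lceil T/M\rceil\epsilon^2\le2L^2T\,m^{-d-2\alpha}\le A/32.$$
Lem. 14 gives expected regret at least $\epsilon T/4$, which has the claimed order. ∎

## Appendix C. Independence of sealed rewards

Let $\mathcal F_t$ be generated by the states, actions and post-decision states up to $s_{t+1}$, together with the rewards opened before time $t$.

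**Lemma 15.** *Given $\mathcal F_t$, the rewards among $r_1,\dots,r_t$ that were not opened before time $t$ are independent. Each such $r_u$ has the reward law of $(s_u,a_u)$.*

*Proof.* The claim holds at $t=1$, since the reward is conditionally independent of the transition. Suppose it holds at $t$.

The set of rewards opened at time $t$ depends only on $e_t$ and on the edge sets of the graphs, so it is $\mathcal F_t$-measurable. Revealing these rewards leaves the other sealed rewards independent, with unchanged laws. The action $a_{t+1}$ is a function of $\mathcal F_t$ and the newly opened rewards. The next transition depends only on $(s_{t+1},a_{t+1})$ and on fresh randomness, if there is any. Revealing it therefore does not change the joint law of the sealed rewards. Finally, $r_{t+1}$ is drawn independently from the reward law of $(s_{t+1},a_{t+1})$. This proves the claim at $t+1$. ∎
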